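# On the least number of constraints in linear programs for robust model-predictive control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allwright and Papavasiliou reduced infinity-norm min–max predictive control, with $r$ outputs, horizon $M$ and $q$ uncertain parameters in an impulse response of length $N$, to a linear program with $(2q+5)rM$ constraints. This paper determines how much further the reduction can go for a plant with random impulse-response coefficients, even when there is only one input. The programs considered represent the worst-case error, or an upper bound on it, and the past controls enter them linearly. Let $q$, $r$ and the size of the uncertainty be fixed, and let $N\le M\le N^{3/2}$ with $N\to\infty$. With probability tending to one, the least number of inequalities in an exact representation is exactly $2(q+1)rM$. Moreover, for fixed $\varepsilon>0$, bounded conservatism is attainable with $(q+1+\varepsilon)rM$ inequalities but not with $(q+1-\varepsilon)rM$.

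*Keywords:* Model predictive control; robust control; linear programming; extended formulations; lower bounds.

## 1. Introduction

A min–max predictive controller solves an optimization problem at every sampling instant, so the size of that problem matters. For the infinity norm of the tracking error, Campo and Morari [1] obtained a linear program whose size is exponential in the number $q$ of uncertain parameters. Allwright and Papavasiliou [2] used auxiliary variables to bring the number of constraints down to $(2q+5)rM$. A fast interior-point method for problems of this type is given in [3].

The program of [2] treats each of the $rM$ predicted output values separately. That looks wasteful, since a single-input problem involves only $M+N-1$ control values and the same filters act at every instant. Sometimes it is wasteful. If each parameter perturbs one impulse-response coefficient of a single-input single-output plant, the auxiliary variables can be shared between instants and $O(M+N)$ constraints suffice. The question is whether some such saving is always available, exactly or at the price of moderate conservatism.

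Lower bounds that allow arbitrary auxiliary variables go back to Yannakakis [4], and exponential bounds are now known for many combinatorial problems, even under approximation [5]. Closer to the present question are results on polytopes that already have fairly short descriptions. Fiorini, Kaibel, Pashkovich and Theis [6] proved that a cube admits no saving and obtained a quadratic bound for neighbourly polytopes. Kwan, Sauermann and Zhao [7] constructed polytopes of dimension $n^{o(1)}$ with at most $n$ vertices that need $n^{1-o(1)}$ inequalities. Both results concern exact descriptions. Litvak, Rudelson and Tomczak-Jaegermann [8] treated approximations by a counting argument, which uses about $R^2\log R$ independent random coefficients to exclude $R$ inequalities. A single-input time-invariant plant has only $(q+1)rN$ coefficients, far too few for that argument. I know of no earlier lower bound of order $qrM$ for the single-input control problem.

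This paper shows that, for random plants with sufficiently long impulse responses, the leading term $2qrM$ of [2] is optimal, including its constant (Section 4). It also shows that accepting a fixed conservatism factor, however large, can asymptotically save at most half of the inequalities of the best exact program (Section 5). The precise statements and the matching constructions are in Section 2.

## 2. Linear programming formulations of the min–max problem

Let the present time be $0$. The predicted outputs $y^l\in\mathbb R^r$ are

$$y^l=\sum_{i=1}^N\Big(H_0^i+\sum_{j=1}^q\xi_jH_j^i\Big)u^{l-i},\qquad l=1,\dots,M,$$

where $q\ge1$, $|\xi_j|\le\Delta$ and $0<\Delta\le1$. The vector $w=(u^{1-N},\dots,u^{M-1})$ collects the past and future controls. The demanded output is taken to be zero, which suffices for a lower bound. The problem of [2] is then to minimize

$$J(w)=\max_\xi\max_l\|y^l\|_\infty$$

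over the future controls, subject to any bounds on the controls and outputs.

Put

$$d=q+1,\qquad L=rM,\qquad Q=dL.$$

A *block* is one of the $L$ pairs $b=(l,p)$, consisting of an instant and an output. Let $A_bw\in\mathbb R^d$ have entries $\sum_i(H_j^iu^{l-i})_p$ for $j=0,\dots,q$, and let $V$ be the matrix with $Q$ rows obtained by stacking the $A_b$. Interchanging the maximizations, as in [2], gives

$$J(w)=\max_b\|\Lambda A_bw\|_1,\qquad \Lambda=\operatorname{diag}(1,\Delta,\dots,\Delta).\tag{2.1}$$

For $\rho\ge1$, a *$\rho$-formulation of size $R$* is a system of $R$ linear inequalities and any number of linear equations in $w$, a scalar $\theta$ and auxiliary variables $z$, such that:

- every solution satisfies $J(w)\le\theta$;
- every $(w,\theta)$ in some neighbourhood of the origin with $\rho J(w)\le\theta$ extends to a solution.

Thus $\theta$ is a guaranteed error bound which, near the origin, is conservative by a factor of at most $\rho$. The formulation is *exact* if $\rho=1$. Its coefficients may depend on the plant in any way. Since the second requirement is local, the system may include control and output bounds that zero satisfies strictly. With such bounds, the programs of [1] and [2] are exact formulations.

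**Proposition 1.** *For every plant and every positive integer $h$, there is a $dh^2$-formulation of size $Q+\lceil Q/h\rceil$. If $h$ divides $d$, there is also a $(2h-1)$-formulation of size $Q+Q/h$.*

**Proof.** Let $f_x$, $x=1,\dots,Q$, be the entries of the vectors $\Lambda A_bw$. Split the indices into $\lceil Q/h\rceil$ groups $\Gamma$ of size at most $h$, and impose

$$f_x\le\frac{\theta}{dh}\quad\text{for all }x,\qquad -\sum_{x\in\Gamma}f_x\le\frac{\theta}{dh}\quad\text{for all }\Gamma.$$

These inequalities imply $\theta\ge0$ and $|f_x|\le\theta/d$, hence $J\le\theta$. They hold whenever $dh^2J\le\theta$.

If $h$ divides $d$, split each block into groups of size $h$. Introduce variables $\lambda_x\ge0$ and $\lambda_\Gamma\ge0$, and impose

$$f_x=\lambda_x-\lambda_\Gamma\quad(x\in\Gamma),\qquad \sum_{\Gamma\subset b}\sum_{x\in\Gamma}(\lambda_x+\lambda_\Gamma)=\theta\quad\text{for all }b.$$

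Again $J\le\theta$. With $\lambda_\Gamma=\max(0,\max_{x\in\Gamma}(-f_x))$, the group $\Gamma$ contributes

$$\sum_{x\in\Gamma}f_x+2h\lambda_\Gamma\le(2h-1)\sum_{x\in\Gamma}|f_x|.$$

Any larger contribution is obtained by adding a constant to all the variables of the group. ∎

Both constructions are valid for all $w$, and they accept any demanded output after a shift of the $f_x$.

From now on $16\le N\le M$, and the plant is *random*: the entries of all the matrices $\sqrt N H_j^i$ are independent, and are either all standard normal or all uniform on $\{-1,1\}$. Logarithms are natural, and $C,c$ denote positive absolute constants whose values may change between occurrences.

**Theorem 2.** *For any number of inputs, with probability at least $1-1/Q$ the random plant has all the following properties.*

(a) *If $N\ge C\Delta^{-2}d^2\sqrt Q\log^4Q$, then the least size of an exact formulation is $2(q+1)rM$.*

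(b) *For $0<\varepsilon<1$, every $\rho$-formulation of size at most $(1-\varepsilon)(q+1)rM$ satisfies*

$$\rho\ge c_*\frac{\log N}{\log\log M},$$

*where $c_*>0$ depends only on $q,r,\Delta,\varepsilon$.*

(c) *If $N\ge Cd(\rho/\Delta)^4\log^{10}Q$, then every $\rho$-formulation has size at least*

$$\frac{c\,\Delta^2(q+1)rM}{\rho^2\log^3Q}.$$

Part (b) and Proposition 1 locate the threshold for bounded conservatism when $q$ is fixed. Part (c) is less precise, but it allows $q$ to be nearly as large as $N$.

Setting all inputs but the first to zero adds only equations to a formulation. The lower bounds will therefore be proved for a single input.

## 3. Near-orthogonality and slack variables

For vectors, $\|\cdot\|$ denotes the Euclidean norm. For matrices it denotes the operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ denote the Frobenius norm and inner product. Let $\delta_k$ be the least number such that

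$$\big|\,\|V^\top y\|^2-\|y\|^2\big|\le\delta_k\|y\|^2$$

whenever $y$ has at most $k$ non-zero entries. The next lemma is the only place where the randomness of the plant is used. It adapts to several filters an argument of Krahmer, Mendelson and Rauhut [9].

**Lemma 3.** *With probability at least $1-1/Q$,*

$$\delta_k\le C(\alpha_k+\alpha_k^2)\quad\text{for all }k\ge1,\qquad\text{where }\alpha_k=\sqrt{k/N}\,\log^2Q.\tag{3.1}$$

**Proof.** Let $\eta$ be the vector of the $drN$ coefficients of the $\sqrt N H_j^i$. Row $x$ of $V$ is $(E_x\eta)^\top$, where $\sqrt N E_x$ is a zero–one matrix with $N$ ones, no two of them in the same row or column. Different $E_x$ have disjoint supports, because a coefficient and the control value that it multiplies determine $x$.

Let $\mathcal A$ consist of the matrices $\sum_xy_xE_x$ with $\|y\|\le1$ and at most $k$ non-zero $y_x$. Its members have Frobenius norm $\|y\|\le1$ and operator norm at most $a=\sqrt{k/N}$, and

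$$\delta_k=\sup_{E\in\mathcal A}\big|\,\|E\eta\|^2-\mathbb E\|E\eta\|^2\big|.$$

Let $\mathcal N(s)$ be the covering number of $\mathcal A$ at radius $s$ in operator norm, and put $\gamma=\int_0^a\sqrt{\log\mathcal N(s)}\,ds$. Theorem 3.1 and inequality (2.1) of [9] give, for $\tau>0$,

$$\Pr\{\delta_k\ge C(\gamma^2+\gamma+a)+\tau\}\le2\exp\Big(-c\min\Big\{\frac{\tau^2}{a^2(1+\gamma)^2},\frac{\tau}{a^2}\Big\}\Big).\tag{3.2}$$

The covering numbers are estimated by Maurey's sampling method. Each $E\in\mathcal A$ is the mean of a distribution on the $2Q$ matrices $\pm\sqrt kE_x$. The matrix Khintchine inequality [10, Theorem 4.1.1] bounds the expected norm of a randomly signed sum of $j$ such matrices by $a\sqrt{2j\log 2Q}$, since their two dimensions add up to at most $2Q$. By symmetrization, some average of $j$ of them lies within $2a\sqrt{2\log(2Q)/j}$ of $E$. There are at most $(2Q)^j$ such averages, so

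$$\log\mathcal N(s)\le C(a/s)^2\log^2Q\qquad(0<s\le a).$$

Comparison of volumes also gives $\log\mathcal N(s)\le Q\log(3a/s)$. Using the latter bound below $a/\sqrt Q$ and the former above it yields $\gamma\le C\alpha_k$.

If $\tau$ is a sufficiently large constant multiple of $\alpha_k+\alpha_k^2$, the right side of (3.2) is at most $Q^{-2}$. A union bound over $k\le Q$ completes the proof, as $\delta_k=\delta_Q$ for $k>Q$. ∎

Henceforth fix a plant satisfying (3.1). Divide the instants into consecutive groups of length at most $N$, all but the last having length $N$. Rows from non-adjacent groups involve disjoint sets of controls. Treating the odd and even groups separately therefore gives

$$\|V\|^2\le2(1+\delta_{drN})\le Cdr\log^4Q.\tag{3.3}$$

Let $\mathcal W$ be the row space of $V$, which is non-zero in all the cases considered below. Then $K=\{w\in\mathcal W:J(w)\le1\}$ is a bounded polytope. The following is a form of the factorization argument of [4].

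**Lemma 4.** *A $\rho$-formulation of size $R$ yields continuous functions $S_1,\dots,S_R:K\to[0,\infty)$ with the following property. For every $f\in\mathcal W$ with $|f^\top w|\le1$ on $K$, there are $\lambda_i(f)\ge0$ such that*

$$1-\frac{f^\top w}{\rho}=\sum_{i=1}^R\lambda_i(f)S_i(w)\qquad(w\in K).\tag{3.4}$$

**Proof.** Restrict $w$ to $\mathcal W$, fix a small $\theta>0$, and divide $w$ by $\theta$. The projection $\hat K$ of the resulting solution set satisfies $K/\rho\subset\hat K\subset K$. By Farkas' lemma, on the solution set $1-f^\top w$ equals a non-negative constant plus a non-negative combination of the $R$ slacks.

The constant can be absorbed into the combination. Indeed, take a linear function $\psi$ that is not constant on $\hat K$. By linear programming duality, both $\max_{\hat K}\psi-\psi$ and $\psi-\min_{\hat K}\psi$ are non-negative combinations of the slacks, and their sum is a positive constant.

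Finally, choose a solution above each vertex of $K/\rho$ and interpolate over a triangulation. Let $S_i(w)$ be the $i$th slack of the chosen solution above $w/\rho$. ∎

## 4. The least size of an exact formulation

This section proves Theorem 2(a). Proposition 1 with $h=1$ gives size $2Q$, so it remains to show that no smaller size is possible. Put $D=\lceil\sqrt{2Q}\rceil$. The hypothesis of (a) implies $L\ge N\ge2d$, and so $D\ge2d$.

The first step is to show that any $2D$ blocks can be controlled independently. This is a version of the interpolation lemma of Candès and Tao [11].

**Lemma 5.** *Given at most $2D$ blocks $b$, and a signed coordinate vector $z_b\in\mathbb R^d$ for each, there is $w\in K$ with $\Lambda A_bw=z_b$ on those blocks.*

**Proof.** Let $X_0$ be the set of rows in these blocks, and let $\bar z$ be the vector of required values of $Vw$ on $X_0$. Then $\|\bar z\|\le\sqrt{2D}/\Delta$. Put $k=\lceil8Dd^2/\Delta^2\rceil\ge|X_0|$. By (3.1) and the hypothesis of (a), $\delta_{2k}\le1/2$.

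By (2.1), it is enough to attain $\bar z$ on $X_0$ while keeping $|(Vw)_x|\le1/d$ outside $X_0$. By the separation theorem, this is possible if

$$\bar z^\top y_{X_0}\le\frac1d\|y_{X_0^c}\|_1\qquad\text{whenever }V^\top y=0.\tag{4.1}$$

Split the remaining rows into sets $X_1,X_2,\dots$ of size $k$, the last possibly smaller, in order of decreasing $|y_x|$. Then $\|y_{X_j}\|\le\|y_{X_{j-1}}\|_1/\sqrt k$ for $j\ge2$, and hence

$$\frac{\|y_{X_0}\|}{\sqrt2}\le\|V^\top y_{X_0\cup X_1}\|\le\sum_{j\ge2}\|V^\top y_{X_j}\|\le\sqrt{\frac{3}{2k}}\,\|y_{X_0^c}\|_1.$$

Since $\sqrt{3/k}\,\|\bar z\|\le1/d$, (4.1) follows. ∎

The rest of the proof combines two devices from [6]: a fooling set for the cube, and a covering argument of the kind used there for neighbourly polytopes.

Let $e_0,\dots,e_{d-1}$ be the coordinate vectors of $\mathbb R^d$. Put $e_{j+d}=-e_j$, with indices taken modulo $2d$, and define

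$$\sigma_j=e_j+e_{j-1}+\dots+e_{j-d+1}\in\{-1,1\}^d.$$

Then $\sigma_{j'}^\top e_j$ equals $1$ if $j'-j\in\{0,\dots,d-1\}$, and equals $-1$ otherwise.

Call each of the $2Q$ pairs $\alpha=(b,j)$ a *test*. Its associated inequality $\sigma_j^\top\Lambda A_bw\le1$ is valid on $K$. Given an exact formulation of size $R$, let $F_\alpha$ be the set of indices $i$ with $\lambda_i>0$ in the representation (3.4) of this inequality. For $w\in K$,

$$\alpha\text{ is tight at }w\iff S_i(w)=0\text{ for all }i\in F_\alpha.\tag{4.2}$$

Order the blocks. To $\alpha=(b,j)$ assign the target vectors

$$z^\alpha_{b'}=e_{j+1}\quad(b'\le b),\qquad z^\alpha_{b'}=e_j\quad(b'>b).$$

For $\alpha'=(b',j')$, write $\alpha\to\alpha'$ if $\sigma_{j'}^\top z^\alpha_{b'}=1$. This means that $j'-j\in\{1,\dots,d\}$ when $b'\le b$, and that $j'-j\in\{0,\dots,d-1\}$ when $b'>b$. Consequently

$$\alpha\not\to\alpha,\qquad\text{and if }\alpha\ne\alpha'\text{ then }\alpha\to\alpha'\text{ or }\alpha'\to\alpha.\tag{4.3}$$

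Suppose that $R<2Q$. For as long as possible, select tests $\alpha_1,\dots,\alpha_\ell$ from distinct blocks so that each $F_{\alpha_n}$ contains at least $D$ indices outside the preceding sets. Let $U$ be the union of these sets. Since $\ell D\le|U|\le R<D^2$, it follows that $\ell<D$. Call the tests in the other $L-\ell$ blocks *free*. Every free test satisfies $|F_\alpha\setminus U|<D$.

*Claim: every free test $\alpha$ has an index $i(\alpha)\in F_\alpha\setminus U$ that belongs to no $F_{\alpha'}$ with $\alpha'$ free and $\alpha\to\alpha'$.*

If not, choose for each $i\in F_\alpha\setminus U$ a free test $\alpha'_i$ with $\alpha\to\alpha'_i$ and $i\in F_{\alpha'_i}$. Prescribe the targets $z^\alpha$ on the block of $\alpha$ and on the blocks of the $\alpha'_i$. On the block of each selected test $\alpha_n=(b_n,j_n)$, prescribe $e_{j_n}$. At most $2D$ blocks are involved, so Lemma 5 provides a corresponding $w\in K$.

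All the $\alpha_n$ and all the $\alpha'_i$ are tight at $w$. By (4.2), $S_i(w)=0$ for every $i\in F_\alpha$, and so $\alpha$ is tight too. This contradicts $\alpha\not\to\alpha$ and proves the claim.

By (4.3), the indices $i(\alpha)$ are distinct. Therefore

$$R\ge|U|+2d(L-\ell)\ge D\ell+2d(L-\ell)\ge2Q,$$

a contradiction. Theorem 2(a) follows. ∎

## 5. The conservatism of smaller formulations

When $\rho>1$ the left side of (3.4) never vanishes, so a different argument is needed.

If $J_1$ denotes the cost for $\Delta=1$, then $\Delta J_1\le J\le J_1$. After rescaling $\theta$, a $\rho$-formulation for $J$ is thus a $(\rho/\Delta)$-formulation for $J_1$. It suffices to treat $\Delta=1$.

The nonlinear dependence of the slacks on $w$ will be removed by taking their linear parts under a Gaussian distribution. This is the Gaussian projection used in the theory of $K$-convexity; see [12]. It requires the following standard estimate. Let $g$ be a standard normal vector or a vector of independent random signs, and suppose that $0\le Z\le Z_0$ and $\mathbb EZ=1$. Then

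$$\|\mathbb E[Zg]\|^2\le2\log Z_0.\tag{5.1}$$

Indeed, with $a=\mathbb E[Zg]$, Jensen's inequality gives $e^{\|a\|^2}\le\mathbb E[Ze^{a^\top g}]\le Z_0e^{\|a\|^2/2}$.

**Lemma 6.** *Suppose that $\delta_1\le1/2$ and $0<\zeta\le1/2$, and put*

$$t=2\sqrt{\log(4\|V\|^2/\zeta^2)},\qquad\kappa=\rho dt.$$

*Given a $\rho$-formulation of size $R$, there are a linear map $T$ on $\mathcal W$ and vectors $a_1,\dots,a_R\in\mathcal W$ such that*

$$\|VT-V\|_F\le\zeta\sqrt Q.\tag{5.2}$$

*Moreover, each $f$ as in Lemma 4 has a probability vector $(p_i(f))$ for which*

$$f^\top T=\kappa\sum_ip_i(f)a_i^\top,\qquad\|a_i\|^2\le2\log\frac{2}{p_i(f)}.\tag{5.3}$$

**Proof.** Let $g$ be standard normal in $\mathcal W$, and let $\pi(g)$ be the nearest point to $g$ in $\mathcal C=\{w\in\mathcal W:\|Vw\|_\infty\le t\}$.

Every row of $V$ has squared norm at most $2$. Šidák's inequality [13] says that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence

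$$\Pr\{g\in\mathcal C\}\ge(1-e^{-t^2/4})^Q\ge\exp(-2Qe^{-t^2/4}).$$

Talagrand's transportation inequality [14], applied to the Gaussian measure conditioned on $\mathcal C$, gives

$$\mathbb E\|\pi(g)-g\|^2\le2\log\frac1{\Pr\{g\in\mathcal C\}}\le\frac{\zeta^2Q}{\|V\|^2}.$$

Put $T=\mathbb E[\pi(g)g^\top]$. By Bessel's inequality, $\|T-I\|_F^2\le\mathbb E\|\pi(g)-g\|^2$, and (5.2) follows.

Since $\pi(g)/(dt)\in K$, the variables $Z_i=S_i(\pi(g)/(dt))$ are defined, and (3.4) reads

$$1-f^\top\pi(g)/\kappa=\sum_i\lambda_i(f)Z_i.$$

Set $p_i(f)=\lambda_i(f)\mathbb EZ_i$ and $a_i=-\mathbb E[Z_ig]/\mathbb EZ_i$, with $a_i=0$ if $\mathbb EZ_i=0$. As $\pi$ is odd, taking expectations gives $\sum_ip_i(f)=1$. Multiplying by $g^\top$ before taking expectations gives the identity in (5.3). Finally $\lambda_i(f)Z_i\le2$, so $Z_i/\mathbb EZ_i\le2/p_i(f)$ whenever $p_i(f)>0$, and (5.1) applies. ∎

**Proof of Theorem 2(b).** In this proof, implied constants may depend on $q,r,\varepsilon$. If $N$ is bounded, or if $\log M>N^{1/20}$, then $\log N/\log\log M$ is bounded and the assertion follows from $\rho\ge1$. So assume that $N$ is large and $\log M\le N^{1/20}$. By (3.1), every entry of $VV^\top-I$ has modulus at most

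$$\mu:=\delta_2=O(N^{-2/5}).$$

Let $R\le(1-\varepsilon)Q$, and apply Lemma 6 with $\zeta=\varepsilon/6$ to the rows of $V$. Their probability vectors form the rows of a matrix $P$. Discard its zero columns, and let $P_i$ denote column $i$, with sum $\omega_i$ and largest entry $\tau_i$. Then

$$VT=\kappa\sum_iP_ia_i^\top,\qquad\sum_i\omega_i=Q,\qquad\|a_i\|^2\le2\log(2/\tau_i).\tag{5.4}$$

Since each row of $P$ has entropy at most $\log R$, (5.3) also gives

$$\sum_i\omega_i\|a_i\|^2\le2Q\log2Q.\tag{5.5}$$

The columns of $P$ have an orthogonal complement of dimension at least $\varepsilon Q$. The idea is to approximate the projection onto that complement by a matrix whose absolute column sums are much smaller than $1/\mu$. Define

$$B=\sum_iP_iP_i^\top/\omega_i.$$

This matrix is positive semidefinite and doubly stochastic, so its eigenvalues lie in $[0,1]$. Its rank is at most $R$.

Put $n=\lfloor\log N/(10\log36)\rfloor\ge1$ and $\beta=(2n+1)^{-2}$. Let $\phi$ be the polynomial of degree $n$ given by

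$$\phi(\sin^2\vartheta)=\frac{\sin(2n+1)\vartheta}{(2n+1)\sin\vartheta}.$$

Then $\phi(0)=1$, while $\phi(x)^2\le1$ and $x\phi(x)^2\le\beta$ on $[0,1]$. The zeros of $\phi$ are positive, so the absolute values of its coefficients sum to

$$\phi(-1)\le\frac{(1+\sqrt2)^{2n+1}}{2(2n+1)}\le6^n.$$

The positive semidefinite matrix $\Pi=\phi(B)^2$ therefore satisfies

$$\|\Pi\|\le1,\qquad\operatorname{tr}\Pi\ge\varepsilon Q,\qquad\|\Pi B\Pi\|\le\beta,\qquad\|\Pi y\|_1\le N^{1/10}\|y\|_1\ \text{ for all }y.\tag{5.6}$$

The quantity $\langle\Pi V,VT\rangle$ will now be estimated from both sides. By (5.2), (5.6) and $\|V\|_F^2\le2Q$,

$$\langle\Pi V,VT\rangle\ge\operatorname{tr}(\Pi VV^\top)-\sqrt2\zeta Q\ge(\varepsilon-\mu N^{1/10}-\sqrt2\zeta)Q\ge\frac{\varepsilon Q}{2}\tag{5.7}$$

for large $N$. On the other hand, $\|V^\top y\|\le\|y\|+\sqrt\mu\,\|y\|_1$ for every $y$, so (5.4) gives

$$\langle\Pi V,VT\rangle\le\kappa\sum_i\|a_i\|\,\|\Pi P_i\|+\kappa\sqrt\mu\,N^{1/10}\sum_i\omega_i\|a_i\|.\tag{5.8}$$

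For the first sum, note that $\|P_i\|^2\le\omega_i\tau_i$ and $P_iP_i^\top\preceq\omega_iB$. By (5.6), $\|\Pi P_i\|^2\le\omega_i\min(\tau_i,\beta)$. The function $x\log(2/x)$ increases on $(0,\beta]$, so (5.4) implies

$$\|a_i\|^2\|\Pi P_i\|^2\le2\omega_i\beta\log(2/\beta).$$

Also $\sum_i\sqrt{\omega_i}\le\sqrt{RQ}\le Q$. The second sum in (5.8) is at most $Q\sqrt{2\log2Q}$, by (5.5) and the Cauchy–Schwarz inequality. Comparison with (5.7) yields

$$\frac\varepsilon2\le\rho dt\Big(\sqrt{2\beta\log(2/\beta)}+N^{1/10}\sqrt{2\mu\log2Q}\Big).$$

The two terms in parentheses are $O(\sqrt{\log\log N}/\log N)$ and $O(N^{-3/40})$. By (3.3), $t=O(\sqrt{\log\log M})$. This proves (b). ∎

**Remark.** The set $\mathcal C$ involves all the rows of $V$, but its measure was estimated using only the bound $2$ on their squared norms. The rest of the argument can be applied to any $Q'\ge Q/2$ rows that satisfy (3.1), after dividing $\zeta$ by $\sqrt2$. This gives two extensions of (b).

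- For an *arbitrary* nominal response $H_0$ whose scalar channels have Euclidean norm at most $1$, with only $H_1,\dots,H_q$ random, (b) holds with $qrM$ in place of $(q+1)rM$.
- For programs designed solely for zero past controls, and $M\ge2N$, (b) holds with $(q+1)r(M-N+1)$ in place of $(q+1)rM$. Here the rows with $l\ge N$ are used.

**Proof of Theorem 2(c).** Assume $R\le Q$, since otherwise there is nothing to prove. Put $\nu=\delta_{2d}$. By (3.1), taking the constant in the hypothesis large makes $\nu\rho^2\log^3Q$ as small as desired. In particular $\nu\le1/2$. Apply Lemma 6 with $\zeta=1/12$, so that $t\le C\sqrt{\log Q}$.

Let $\sigma$ be uniform on $\{-1,1\}^d$. By (2.1), (5.3) applies to $f=A_b^\top\sigma$. Define

$$p_{bi}=\mathbb E\,p_i(A_b^\top\sigma),\qquad c_{bi}=\mathbb E[p_i(A_b^\top\sigma)\sigma]/p_{bi},$$

omitting terms with $p_{bi}=0$. Multiplying (5.3) by $\sigma$, averaging, and using (5.1) gives

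$$A_bT=\kappa\sum_ip_{bi}c_{bi}a_i^\top,\qquad\|c_{bi}\|\,\|a_i\|\le2\log(2/p_{bi}).\tag{5.9}$$

For each $b$, fewer than $d/2$ indices have $p_{bi}>2/d$. Let $\Pi_b$ be the orthogonal projection onto the orthogonal complement of the corresponding $c_{bi}$, and now let $\Pi=\operatorname{diag}(\Pi_b)$. Then

$$\langle\Pi V,VT\rangle\ge(1-\nu)Q/2-\sqrt2\zeta Q\ge Q/8.$$

Let $y_i$ have blocks $y_{ib}=p_{bi}\Pi_bc_{bi}$, which vanish when $p_{bi}>2/d$. Each $d\times d$ block of $VV^\top-I$ has norm at most $\nu$, so

$$\|V^\top y_i\|\le\|y_i\|+\sqrt\nu\sum_b\|y_{ib}\|.$$

By (5.9) and the Cauchy–Schwarz inequality,

$$\begin{aligned}\frac{Q}{8\kappa}&\le\sum_i\|a_i\|\,\|V^\top y_i\|\\&\le2\Big(R\sum_{p_{bi}\le2/d}p_{bi}^2\log^2\frac2{p_{bi}}\Big)^{1/2}+2\sqrt\nu\sum_{b,i}p_{bi}\log\frac2{p_{bi}}\\&\le C\big(\sqrt{RL/d}+L\sqrt\nu\big)\log Q.\end{aligned}$$

The last step uses $\sum_ip_{bi}=1$, the entropy bound $\log R$, and the estimate $p\log^2(2/p)\le Cd^{-1}\log^2Q$ for $p\le2/d$. Substituting $\kappa=\rho dt$ gives

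$$1\le C\rho\,(\log Q)^{3/2}\big(\sqrt{R/Q}+\sqrt\nu\big).$$

The contribution of $\sqrt\nu$ is at most $1/2$, and (c) follows. ∎

## 6. Concluding remarks

Under the hypothesis of Theorem 2(a), the count $(2q+5)rM$ of [2], which includes $2rM$ output constraints, cannot be brought below $(2q+2)rM$ by any choice of auxiliary variables. In the absence of control and output bounds, the latter count is attained. For fixed $q$, $r$, $\Delta$ and long impulse responses with $N\le M\le N^{3/2}$, bounded conservatism permits a further factor approaching two, and no more. Larger savings must therefore exploit special structure in the impulse responses, as time invariance alone does not provide them.

The bounds concern linear programs that represent the error as a function of the controls. They do not limit the running time of specialized solvers such as that of [3]. The constants in Theorem 2(b) are also poor, so its significance is asymptotic.

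Two questions remain open. One is the best conservatism factor for sizes between $(q+1)rM$ and $2(q+1)rM$. The other is whether, just below the threshold, the conservatism must grow as a power of $N$.
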